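\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1.2in,right=1.2in,top=1.4in,bottom=1.4in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Gradient flow for nonlinear convolutional networks]{Convergence of gradient flow for learning nonlinear convolutional networks from any number of samples}
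\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient flow for learning a single-channel convolutional network is known to converge when the network is linear, has no biases, and the training inputs span the input space. We remove these three restrictions. For networks of any depth with leaky ReLU activations, with or without biases, and for any number of samples, we show that the flow converges to a critical point of the empirical risk whenever the inputs avoid a proper algebraic set. This holds for all labels, all initializations and a large class of loss functions. Examples show that the exceptional set is needed, and that the statement fails for the ReLU and for networks with several channels.
\end{abstract}

\maketitle

\section{Introduction}

Convolutional networks are trained by applying gradient methods to an empirical risk that is neither convex nor coercive. Before asking how good the trained network is, one therefore has to ask whether the parameters converge at all. Inequalities of \L ojasiewicz type give convergence of bounded trajectories, but they do not prevent escape to infinity. General results on nonlinear networks accordingly assume boundedness \cite{DDKL}, or allow for divergence and describe it \cite{DJK,KGDJ}. The empirical risk of a neural network need not even have a minimizer \cite{LRG,LMQ}.

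Boundedness is well understood for \emph{linear fully connected} networks and the square loss. It was proved in \cite{BRTW,CLC} under assumptions that include full rank of $XX^\top$, where $X$ is the matrix of training inputs, and for arbitrary data by Josz and Li \cite{JL}.

For \emph{linear convolutional} networks, whose geometry was described in \cite{KMMT}, convergence was established by Diederen, Rauhut and Terstiege \cite{DRT}. They treat one-dimensional single-channel networks without biases, and their result for concrete loss functions assumes that $XX^\top$ has full rank. It thus needs at least as many samples as an input has entries. Building on it, Achour, Kohn and Rauhut \cite{AKR} showed that for strides larger than one, sufficiently many generic samples and almost all initializations, the limit represents a smooth point of the function space. For nonlinear convolutional networks there are detailed analyses in particular regimes. A recent example is \cite{XC}, on two-layer ReLU networks with small initialization and a signal--noise data model.

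In this article we extend the convergence theorem of \cite{DRT} to deep networks with leaky ReLU activations and biases, in any spatial dimension and for any number of samples. The rank condition is replaced by a condition that holds for almost every $X$. Nothing is assumed about the labels or the initialization, and the network need not be able to fit the data. We are not aware of an earlier result of this kind for deep nonlinear convolutional networks. For small samples the result appears to be new for linear networks as well.

\subsection{Convolutional networks with activations and biases}\label{sec:networks}

Fix a spatial dimension $\nu\in\N$ and a depth $N\in\N$, and write $[N]=\{1,\dots,N\}$. For $\mathbf n\in\N^\nu$ let $G(\mathbf n)=\prod_{l=1}^\nu\{0,\dots,n_l-1\}$. An \emph{architecture} consists of signal sizes $\mathbf d_0,\dots,\mathbf d_N$, filter sizes $\mathbf k_1,\dots,\mathbf k_N$ and strides $\mathbf s_1,\dots,\mathbf s_N$, all in $\N^\nu$, such that
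\[
\mathbf d_{i-1}=\mathbf s_i\odot\big(\mathbf d_i-(1,\dots,1)\big)+\mathbf k_i,\qquad i\in[N].
\]
Here $\odot$ is the entrywise product. As in \cite{DRT}, there is no padding. We order each grid lexicographically, and so identify signals on $G(\mathbf d_i)$ with vectors in $\R^{d_i}$ and filters on $G(\mathbf k_i)$ with vectors in $\R^{k_i}$, where $d_i=|G(\mathbf d_i)|$ and $k_i=|G(\mathbf k_i)|$. The \emph{convolutional matrix} $W_i(w)\in\R^{d_i\times d_{i-1}}$ of a filter $w\in\R^{k_i}$ is defined by
\[
(W_i(w)x)_p=\sum_{q\in G(\mathbf k_i)}w_q\,x_{\mathbf s_i\odot p+q},\qquad p\in G(\mathbf d_i).
\]
Let $\one$ denote a vector or matrix of ones, and let $\Sigma(w)=\sum_q w_q$. Then
\begin{equation}\label{eq:ones}
W_i(w)\one=\Sigma(w)\one .
\end{equation}

The $i$th layer is the map $x\mapsto\sigma_i(W_i(w^{(i)})x+b_i\one)$. It has a filter $w^{(i)}\in\R^{k_i}$, a bias $b_i\in\R$ shared by all positions, and the entrywise activation
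\[
\sigma_i(t)=\max\{t,0\}+a_i\min\{t,0\}
\]
with a fixed \emph{slope} $a_i>0$. For $a_i<1$ this is a leaky ReLU, and for $a_i=1$ it is the identity. We write $\theta=(w^{(i)},b_i)_{i\in[N]}$. The parameter space $\Theta$ is either the space of all such $\theta$ (networks \emph{with biases}) or its subspace $b_1=\dots=b_N=0$ (networks \emph{without biases}). The networks of \cite{DRT} are those without biases, with $\nu=1$ and with all $a_i=1$.

Colour images are included by regarding the colour as an additional axis that the first filter covers completely. A fully connected last layer with scalar output is the case $\mathbf k_N=\mathbf d_{N-1}$.

\subsection{Training by gradient flow}

Let $X=(x_1,\dots,x_m)\in\R^{d_0\times m}$ and $Y=(y_1,\dots,y_m)\in\R^{d_N\times m}$ be the training inputs and labels. On these inputs the network computes
\begin{equation}\label{eq:forward}
H_0=X,\qquad Z_i=W_i(w^{(i)})H_{i-1}+b_i\one,\qquad H_i=\sigma_i(Z_i),\qquad i\in[N].
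\end{equation}
Its output is $F(\theta,X):=H_N$, or $F(\theta)$ when $X$ is fixed. A loss function $\ell$ defines the empirical risk
\[
\cL(\theta)=\cR(F(\theta,X)),\qquad\text{where}\quad \cR(v_1,\dots,v_m)=\sum_{j=1}^m\ell(v_j,y_j).
\]
Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

Since $\cL$ is in general only locally Lipschitz, we use its Clarke subdifferential $\partial\cL$ \cite{Clarke}. A solution of the \emph{gradient flow} is a locally absolutely continuous curve $\theta:[0,T)\to\Theta$ with
\begin{equation}\label{eq:flow}
\dot\theta(t)\in-\partial\cL(\theta(t))\quad\text{for almost all }t,\qquad\theta(0)=\theta_0 .
\end{equation}
It is \emph{maximal} if it cannot be extended to a longer interval. A point $\theta$ is \emph{critical} if $0\in\partial\cL(\theta)$. For continuously differentiable $\cL$ these are the usual notions. Solutions need not be unique, and our results apply to all of them.

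\subsection{Main result}

We first state the result for the square loss $\ell(z,y)=\|z-y\|^2$.

\begin{theorem}\label{th:intro}
Fix an architecture, with or without biases, slopes $a_1,\dots,a_N>0$ and a sample size $m\ge1$. There is a nonzero polynomial $Q$ on $\R^{d_0\times m}$ such that the following holds for the square loss whenever $Q(X)\neq0$. For all labels $Y$ and all $\theta_0\in\Theta$, every maximal solution of \eqref{eq:flow} is defined on $[0,\infty)$, has finite length, and converges to a critical point of $\cL$. Moreover, $\cL$ has a global minimizer.

For linear networks without biases, the same conclusions also hold for every $X$ such that $XX^\top$ has full rank.
\end{theorem}

In particular, the conclusions hold almost surely if the inputs are drawn from a distribution with a density. Theorem~\ref{th:main} is the general version. It covers all coercive analytic losses, hence all losses in \cite[Theorem 3.8]{DRT}. It also covers the Huber loss and the $\ell_p$-loss for every real $p>1$, and for linear networks the $\ell_1$-loss. The case where $p$ is not an even integer was left open in \cite{DRT}.

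Proposition~\ref{prop:examples} marks the limits of the theorem. The flow can diverge for exceptional $X$. For the ReLU, that is, for slope zero, it can diverge for an open set of data. With several channels it can diverge for linear networks and every $X$ of full rank.

The proof in \cite{DRT} shows that the risk, together with the conserved quantities of the flow, bounds the parameters. For small samples this is false. If, say, the network is linear without biases and $md_N<k_1$, then there are filters of norm one with output zero, and all their multiples have the same risk and the same conserved quantities. We therefore allow nonzero filters with output zero, and use Sard's theorem to show that for generic $X$ the network has surjective derivatives at such parameters. This implies that, far from the origin, only a small part of the velocity of the flow can change the norm of the last layer. A Kurdyka--\L ojasiewicz inequality at infinity then bounds this norm, and with it all parameters.

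\subsection{Structure of the paper}

Section~\ref{sec:conv} studies the derivatives of the network and constructs the exceptional set of inputs. Section~\ref{sec:flow} contains the convergence theorem, its application to specific losses, and the examples of divergence. The appendix gives the proof of an essentially known estimate for subgradient curves.

\section{Convolutions and activation patterns}\label{sec:conv}

The output $F$ is pieced together from finitely many polynomial maps. Where several pieces meet, the flow involves convex combinations of their derivatives, so we must control all such combinations. This is possible because convolutional matrices have an echelon form which is preserved by positive slopes and by convex combinations.

\subsection{Construction of Jacobians using activation patterns}

A \emph{pattern} is a tuple $S=(S_1,\dots,S_N)$ with $S_i\in\{1,a_i\}^{d_i\times m}$. Let $F_S(\theta,X)$ be the polynomial map obtained from \eqref{eq:forward} on replacing $\sigma_i(Z_i)$ by $S_i\odot Z_i$. We call $S$ \emph{active} at $(\theta,X)$ if the matrices in \eqref{eq:forward} satisfy $H_i=S_i\odot Z_i$ for all $i$. In that case $F_S(\theta,X)=F(\theta,X)$, and all intermediate matrices agree as well. The set of points where a given pattern is active is closed and semialgebraic. The set $\cS(\theta,X)$ of active patterns is nonempty, and we put
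\[
\cJ(\theta,X)=\conv\{D_\theta F_S(\theta,X):S\in\cS(\theta,X)\}.
\]
Its elements are linear maps $\Theta\to\R^{d_N\times m}$. Again we omit $X$ when it is fixed.

For $S\in\cS(\theta)$ and a direction $\xi=(\hat w^{(i)},\hat b_i)_i\in\Theta$ we have $D_\theta F_S(\theta)\xi=\hat H_N$, where
\begin{equation}\label{eq:tangent}
\hat H_0=0,\qquad \hat Z_i=W_i(\hat w^{(i)})H_{i-1}+W_i(w^{(i)})\hat H_{i-1}+\hat b_i\one,\qquad \hat H_i=S_i\odot\hat Z_i .
\end{equation}
We will often restrict to directions in the subspace
\[
E=\{(\hat w^{(i)},\hat b_i)_i\in\Theta:\ \Sigma(\hat w^{(i)})=0\text{ for all }i\in[N]\}.
\]
By \eqref{eq:ones}, for such directions the recursion \eqref{eq:tangent} is unchanged when multiples of $\one$ are added to the matrices $H_{i-1}$. This will let us deal with large biases.

For $r\in(0,\infty)^N$ define the rescaling $T_r\theta=(r_iw^{(i)},\,r_1\cdots r_i\,b_i)_i$. It multiplies $Z_i$ and $H_i$ by $r_1\cdots r_i$, both in the network and in each polynomial piece. Hence
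\begin{equation}\label{eq:scaling}
\begin{gathered}
F(T_r\theta)=r_1\cdots r_N\,F(\theta),\qquad \cS(T_r\theta)=\cS(\theta),\qquad T_rE=E,\\
D_\theta F_S(T_r\theta)\,T_r=r_1\cdots r_N\,D_\theta F_S(\theta).
\end{gathered}
\end{equation}

The following condition takes the place of the rank condition.

\begin{definition}\label{def:regular}
The input matrix $X$ is \emph{regular} if, for every $\theta\in\Theta$ with $F(\theta,X)=0$ and with all filters nonzero, every $J\in\cJ(\theta,X)$ maps $E$ onto $\R^{d_N\times m}$.
\end{definition}

\subsection{Genericity of regular inputs}

We call a matrix $A$ \emph{positive echelon} if every row $p$ is nonzero, its first nonzero entry is positive, and the column $\iota_A(p)$ of this entry increases strictly with $p$. Such a matrix is surjective.

\begin{lemma}\label{lem:echelon}
\begin{enumerate}[(i)]
\item If $w\ne0$, then $W_i(w)$ or $-W_i(w)$ is positive echelon.
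\item Products, sums and positive multiples of positive echelon matrices are positive echelon.
\item If all filters of $\theta$ are nonzero, then every convex combination of the partial derivatives $D_XF_S(\theta,X)$, taken over patterns $S$, is surjective.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q$ be the first index with $w_q\neq0$. The first nonzero entry in row $p$ equals $w_q$ and lies in column $\mathbf s_i\odot p+q$. This column increases strictly with $p$ in the lexicographic order.

(ii) Row $p$ of $AB$ is a positive multiple of row $\iota_A(p)$ of $B$ plus a combination of later rows of $B$. So its first nonzero entry is positive and lies in column $\iota_B(\iota_A(p))$. The first nonzero entry in row $p$ of $A+B$ is positive and lies in column $\min\{\iota_A(p),\iota_B(p)\}$. Compositions and minima of strictly increasing functions are strictly increasing. The claim on multiples is clear.

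(iii) The map $D_XF_S(\theta,X)$ acts separately on the $m$ columns of its argument. On column $j$ it is given by
\[
\diag(S_Ne_j)\,W_N(w^{(N)})\cdots\diag(S_1e_j)\,W_1(w^{(1)}).
\]
The diagonal factors are positive echelon because all slopes are positive. By (i) and (ii), the product is positive echelon up to a sign that depends only on the filters, and not on $S$. By (ii), the same holds for any convex combination over $S$.
\end{proof}

The next proof adapts the classical parametric transversality argument, see \cite[Chapter 2]{GP}, to the piecewise polynomial map $F$. We use three standard facts from \cite{BCR}. Every semialgebraic set is a finite disjoint union of semialgebraic $C^\infty$ submanifolds. The critical values of a semialgebraic $C^\infty$ map from such a manifold to $\R^n$ form a semialgebraic set of dimension less than $n$. Finally, a semialgebraic subset of $\R^n$ of dimension less than $n$ lies in the zero set of a nonzero polynomial.

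\begin{proposition}\label{prop:generic}
For every $m\geq1$ there is a nonzero polynomial $Q$ such that every $X\in\R^{d_0\times m}$ with $Q(X)\ne0$ is regular. For linear networks without biases, $X$ is also regular whenever $XX^\top$ has full rank.
\end{proposition}

\begin{proof}
For $\varepsilon\in\{-1,0,1\}^N$ consider the semialgebraic set
\[
\mathcal Z_\varepsilon=\big\{(\theta,X):\ F(\theta,X)=0,\ \ w^{(i)}\neq0\text{ and }\Sigma(w^{(i)})=\varepsilon_i\text{ for all }i\big\}.
\]
Partition each $\mathcal Z_\varepsilon$ into finitely many semialgebraic $C^\infty$ manifolds $\cM$ on which $\cS(\theta,X)$ is constant. Choose $Q\neq0$ vanishing on the critical values of all the projections $\cM\to\R^{d_0\times m}$, $(\theta,X)\mapsto X$.

Suppose that $Q(X)\neq0$, that $F(\theta,X)=0$ and that all filters of $\theta$ are nonzero. By \eqref{eq:scaling}, the property to be proved is invariant under the rescalings $T_r$. We may therefore assume that $(\theta,X)$ lies in some $\mathcal Z_\varepsilon$, and thus in one of the manifolds $\cM$.

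Let $\hat X\in\R^{d_0\times m}$. As $X$ is not a critical value, $\cM$ has a tangent vector of the form $(\xi,\hat X)$ at $(\theta,X)$. The filter sums are constant on $\cM$, so $\xi\in E$. Every $S\in\cS(\theta,X)$ is active on all of $\cM$. Hence $F_S$ vanishes on $\cM$, and
\[
D_\theta F_S(\theta,X)\,\xi=-D_XF_S(\theta,X)\,\hat X\qquad\text{for all }S\in\cS(\theta,X).
\]
The vector $\xi$ is the same for all $S$. For $J=\sum_Sc_SD_\theta F_S(\theta,X)\in\cJ(\theta,X)$, it follows that $J(E)$ contains the range of $\sum_Sc_SD_XF_S(\theta,X)$. By Lemma~\ref{lem:echelon}(iii) this range is $\R^{d_N\times m}$. So $X$ is regular.

For a linear network without biases, $F(\theta,X)=VX$ with $V=W_N(w^{(N)})\cdots W_1(w^{(1)})$. If all filters are nonzero, then $V\ne0$ by Lemma~\ref{lem:echelon}. If $XX^\top$ has full rank, this gives $VX\neq0$, so the condition of Definition~\ref{def:regular} is vacuous.
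\end{proof}

\subsection{Auxiliary statements about Jacobians}

From now on $X$ is fixed. For $\theta\in\Theta$ we write
\[
\rho_i=\|w^{(1)}\|\cdots\|w^{(i)}\|,\qquad\rho_{\max}=\max_{i\in[N]}\rho_i .
\]
Our aim is to solve $J\xi=F(\theta)$ with a short vector $\xi$. We give two constructions, one for small and one for large $\rho_N$. Both start by removing the part of each bias that has no influence on the activation pattern.

\begin{lemma}\label{lem:center}
There is a constant $B\ge1$, depending only on the architecture, the slopes and $X$, with the following property. For every $\theta\in\Theta$ there are $\theta'=(w^{(i)},b_i')_i\in\Theta$, with the same filters as $\theta$, and $\xi\in\Theta$ such that:
\begin{enumerate}[(i)]
\item $|b_i'|\le B\rho_i$ for all $i$, and $\|F(\theta')\|\le\|F(\theta)\|$;
\item every $S\in\cS(\theta)$ belongs to $\cS(\theta')$, and $D_\theta F_S(\theta')=D_\theta F_S(\theta)$ on $E$;
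\item $J\xi=F(\theta)$ for all $J\in\cJ(\theta)$, and $\|\xi\|\le2NB\rho_{\max}+\|F(\theta)\|/\min\{1,a_N\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For networks without biases take $\theta'=\theta$, and let $\xi$ have first filter $w^{(1)}$ and all other entries zero. Then \eqref{eq:tangent} gives $\hat H_i=H_i$ for all $i\in[N]$, and the claims follow.

For networks with biases, let $Z_i,H_i$ be the matrices \eqref{eq:forward} at $\theta$. Consider the interval from the smallest to the largest entry of $Z_i$, and let $t_i$ be its point nearest to $0$. Put $h_0=0$ and $h_i=\sigma_i(t_i)$, and define
\[
Z_i'=Z_i-t_i\one,\qquad H_i'=H_i-h_i\one,\qquad b_i'=b_i-t_i+\Sigma(w^{(i)})\,h_{i-1}.
\]
By \eqref{eq:ones}, $Z_i'=W_i(w^{(i)})H_{i-1}'+b_i'\one$. We claim that, for every $S\in\cS(\theta)$,
\begin{equation}\label{eq:centered}
H_i'=\sigma_i(Z_i')=S_i\odot Z_i'.
\end{equation}
This is clear if $t_i=0$. If $t_i>0$, all entries of $Z_i$ are positive, so $H_i=Z_i$ and $S_i=\one$, and all entries of $Z_i'$ are nonnegative. If $t_i<0$, then likewise $H_i=a_iZ_i$ and $S_i=a_i\one$, and all entries of $Z_i'$ are nonpositive. In both cases \eqref{eq:centered} follows.

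Thus $Z_i',H_i'$ are the matrices \eqref{eq:forward} at $\theta'$, and $\cS(\theta)\subseteq\cS(\theta')$. Since $H_{i-1}-H'_{i-1}$ is a multiple of $\one$, the recursions \eqref{eq:tangent} at $\theta$ and at $\theta'$ coincide for directions in $E$. This proves (ii).

Let $\|\cdot\|_\infty$ denote the largest modulus of an entry. The matrix $Z_i'$ has a nonnegative entry and a nonpositive entry. Therefore
\[
|b_i'|\le\|W_i(w^{(i)})H_{i-1}'\|_\infty\le\sqrt{k_i}\,\|w^{(i)}\|\,\|H_{i-1}'\|_\infty ,
\]
and consequently $\|H_i'\|_\infty\le2\max\{1,a_i\}\sqrt{k_i}\,\|w^{(i)}\|\,\|H'_{i-1}\|_\infty$. As $H_0'=X$, induction gives $|b_i'|\le B\rho_i$. Each entry of $Z_N'$ lies between $0$ and the corresponding entry of $Z_N$, so $\|H_N'\|\le\|H_N\|$. This proves (i).

Finally, define $\xi$ by
\[
\hat w^{(1)}=w^{(1)},\qquad\hat w^{(i)}=0\ \ (i>1),\qquad\hat b_i=b_i'\ \ (i<N),\qquad\hat b_N=b_N'+t_N .
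\]
For $S\in\cS(\theta)$, induction using \eqref{eq:tangent} and \eqref{eq:centered} gives $\hat Z_i=Z_i'$ and $\hat H_i=H_i'$ for $1\le i<N$. In the last layer we get $\hat Z_N=Z_N'+t_N\one=Z_N$, so $\hat H_N=F(\theta)$. Hence $J\xi=F(\theta)$ for all $J\in\cJ(\theta)$. No entry of $Z_N$ has modulus less than $|t_N|$, so $|t_N|\le\|F(\theta)\|/\min\{1,a_N\}$. Together with (i) and $\|w^{(1)}\|=\rho_1$, this proves (iii).
\end{proof}

\begin{lemma}\label{lem:onto}
Let $X$ be regular. There is $\kappa>0$ such that the following holds for every $\theta\in\Theta$ with $\rho_N>0$ and $\|F(\theta)\|\le\kappa\rho_N$. For all $J\in\cJ(\theta)$ and $V\in\R^{d_N\times m}$ there is $\xi\in\Theta$ with
\[
J\xi=V\qquad\text{and}\qquad\|\xi\|\le\frac{\|\theta\|+\rho_{\max}}{\kappa\rho_N}\,\|V\| .
\]
\end{lemma}

\begin{proof}
Let $\cK\subset\Theta$ be the compact set of parameters whose filters have norm one and whose biases have modulus at most $B$. The set of pairs $(\bar\theta,\bar J)$ with $\bar\theta\in\cK$ and $\bar J\in\cJ(\bar\theta)$ is compact. Indeed, any sequence of such pairs has a subsequence along which the set of active patterns is constant and both the parameters and the convex coefficients converge. These patterns remain active at the limit.

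Let $P_E$ be the orthogonal projection onto $E$. On this compact set the continuous function
\[
(\bar\theta,\bar J)\mapsto\max\Big\{\|F(\bar\theta)\|,\ \min_{\|\Lambda\|=1}\|P_E\bar J^\top\Lambda\|\Big\}
\]
is positive, because $X$ is regular. Choose $\kappa>0$ strictly below its minimum. Then, whenever $\|F(\bar\theta)\|\le\kappa$, the restriction of $\bar J$ to $E$ has a right inverse of operator norm at most $1/\kappa$.

Now let $\theta$ be as in the statement and write $J=\sum_Sc_SD_\theta F_S(\theta)$, a convex combination over $S\in\cS(\theta)$. Take $\theta'$ from Lemma~\ref{lem:center}, and put $r_i=\|w^{(i)}\|$ and $\bar\theta=T_r^{-1}\theta'$. By Lemma~\ref{lem:center}(i) and \eqref{eq:scaling}, we have $\bar\theta\in\cK$ and $\|F(\bar\theta)\|\le\|F(\theta)\|/\rho_N\le\kappa$. By Lemma~\ref{lem:center}(ii) and \eqref{eq:scaling}, the map $\bar J=\sum_Sc_SD_\theta F_S(\bar\theta)$ belongs to $\cJ(\bar\theta)$, and
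\[
JT_r\eta=\sum_Sc_SD_\theta F_S(\theta')\,T_r\eta=\rho_N\bar J\eta\qquad\text{for all }\eta\in E.
\]
Choose $\eta\in E$ with $\bar J\eta=V/\rho_N$ and $\|\eta\|\le\|V\|/(\kappa\rho_N)$, and set $\xi=T_r\eta$. The map $T_r$ is diagonal, with entries among the $r_i$ and the $\rho_i$. Its operator norm is therefore at most $\|\theta\|+\rho_{\max}$.
\end{proof}

\section{Gradient flows for training nonlinear convolutional networks}\label{sec:flow}

We now combine these estimates with a length bound that is valid for bounded and unbounded trajectories alike.

\subsection{The Kurdyka--\L ojasiewicz inequality}

A function is called \emph{definable} if it is definable in an o-minimal structure on the real field. Every such structure contains the semialgebraic maps and is closed under composition. There is one that contains the exponential function and the restrictions to closed balls of all real analytic functions on $\R^n$, see \cite{vdDM}. We use the following known results.

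\begin{theorem}\label{th:known}
Let $f:\R^n\to\R$ be definable and lower semicontinuous.
\begin{enumerate}[(i)]
\item The function $f$ has finitely many Clarke critical values \cite[Corollary 9]{BDLS}.
\item For every bounded definable set $U$ there are $\epsilon>0$ and a continuous function $\psi:[0,\epsilon)\to[0,\infty)$, continuously differentiable on $(0,\epsilon)$, such that
\[
\psi'(f(x))\,\|g\|\ge1\qquad\text{whenever }x\in U,\ 0<f(x)<\epsilon,\ g\in\partial f(x)
\]
\cite[Theorem 11]{BDLS}.
\item If $f$ is locally Lipschitz, every solution of $\dot x\in-\partial f(x)$ satisfies $\frac{d}{dt}f(x(t))=-\|\dot x(t)\|^2$ for almost all $t$ \cite[Lemma 5.2 and Theorem 5.8]{DDKL}.
\end{enumerate}
\end{theorem}

For any locally Lipschitz $f$, the inclusion $\dot x\in-\partial f(x)$ has a maximal solution from every initial point, see \cite[Proposition 1]{Josz}.

The next proposition rests on a weighted form of (ii) for unbounded sets. Such inequalities were used by Ji and Telgarsky \cite{JT} to study divergent trajectories, and the final alternative appears for differentiable risks in \cite{KGDJ}. We prove the version that we need in the appendix.

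\begin{proposition}\label{prop:length}
Let $f:\R^n\to\R$ be definable, locally Lipschitz and bounded below. Every maximal solution of $\dot x\in-\partial f(x)$ is defined on $[0,\infty)$ and satisfies
\begin{equation}\label{eq:length}
\int_0^\infty\frac{\|\dot x(t)\|}{(1+\|x(t)\|)^{3/2}}\,dt<\infty .
\end{equation}
Either it has finite length and converges to a critical point of $f$, or $\|x(t)\|\to\infty$.
\end{proposition}

\subsection{Boundedness and convergence of the gradient flow}

We make the following assumption on the loss.
\begin{enumerate}[(A)]
\item The restriction of $\cR$ to every closed ball is definable. In addition, either $\cR$ is continuously differentiable, or $\cR$ is locally Lipschitz and $a_1=\dots=a_N=1$.
\end{enumerate}

\begin{lemma}\label{lem:chain}
Under {\rm(A)}, every element of $\partial\cL(\theta)$ has the form $J^\top\Lambda$ with $J\in\cJ(\theta)$ and $\Lambda\in\partial\cR(F(\theta))$.
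\end{lemma}

\begin{proof}
If all $a_i=1$, then $F$ is polynomial and this is the chain rule \cite[Theorem 2.3.10]{Clarke}. Suppose that $\cR$ is continuously differentiable. The locally Lipschitz functions $\cL$ and $\cR\circ F_S$ agree on the set where $S$ is active, so their gradients agree almost everywhere on that set. By \cite[Theorem 2.5.1]{Clarke}, $\partial\cL(\theta)$ is the convex hull of the limits of $\nabla\cL(\theta_n)$ along sequences $\theta_n\to\theta$ that avoid the resulting null sets. Along a subsequence, a single pattern $S$ is active at all $\theta_n$, and hence at $\theta$. The limit then equals $D_\theta F_S(\theta)^\top\nabla\cR(F(\theta))$. Taking convex combinations gives the claim.
\end{proof}

For $\theta\in\Theta$ put
\[
\beta_i=\|w^{(i)}\|^2+b_i^2\quad(i\in[N]),\qquad\delta_i=\|w^{(i+1)}\|^2-\beta_i\quad(i\in[N-1]).
\]
The first part of the next lemma is the well-known balancedness property \cite{DHL}, \cite[Proposition 5.13]{KMMT}, in its form for networks with biases. The second part explains our interest in the equation $J\xi=F(\theta)$.

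\begin{lemma}\label{lem:balanced}
Assume {\rm(A)}. Along every solution of \eqref{eq:flow} the quantities $\delta_i$ are constant. Moreover, for almost every $t$ there is $J\in\cJ(\theta(t))$ such that
\[
\dot\beta_N(t)=2\langle\xi,\dot\theta(t)\rangle\qquad\text{for every }\xi\in\Theta\text{ with }J\xi=F(\theta(t)).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}, for almost every $t$ we have $\dot\theta=-J^\top\Lambda$ with $J\in\cJ(\theta)$.

For $i<N$, the vector $\zeta_i=-\frac12\nabla\delta_i$ has entries $\hat w^{(i)}=w^{(i)}$, $\hat b_i=b_i$ and $\hat w^{(i+1)}=-w^{(i+1)}$, and its other entries vanish. For this direction and any active pattern, \eqref{eq:tangent} gives $\hat Z_i=Z_i$, $\hat H_i=H_i$ and $\hat Z_{i+1}=0$. Thus $J\zeta_i=0$ and $\dot\delta_i=2\langle J\zeta_i,\Lambda\rangle=0$.

In the same way, $\zeta_N=\frac12\nabla\beta_N$ satisfies $J\zeta_N=F(\theta)$. If also $J\xi=F(\theta)$, then
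\[
\dot\beta_N=-2\langle J\zeta_N,\Lambda\rangle=-2\langle J\xi,\Lambda\rangle=2\langle\xi,\dot\theta\rangle.\qedhere
\]
\end{proof}

We can now state the general theorem. Where \cite[Theorem 3.4]{DRT} requires a bound on the filter of the composed network, it requires only a bound on the outputs at the training inputs.

\begin{theorem}\label{th:main}
Consider a network as in Section~\ref{sec:networks}, with or without biases. Assume {\rm(A)} and let $X$ be regular. If $\theta:[0,T)\to\Theta$ is a maximal solution of \eqref{eq:flow} with
\begin{equation}\label{eq:outputs}
M:=\sup_{0\le t<T}\|F(\theta(t),X)\|<\infty ,
\end{equation}
then $T=\infty$, the curve $\theta$ has finite length, and $\theta(t)$ converges to a critical point of $\cL$.
\end{theorem}

For the proof we combine the two constructions of Section~\ref{sec:conv}.

\begin{lemma}\label{lem:short}
Let $X$ be regular and let $M,\Delta\ge0$. There is $C>0$ such that, for every $\theta\in\Theta$ with $\|F(\theta)\|\le M$ and $\sum_i|\delta_i|\le\Delta$ and for every $J\in\cJ(\theta)$, there is $\xi\in\Theta$ with
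\[
J\xi=F(\theta)\qquad\text{and}\qquad\|\xi\|\le C\,(1+\|\theta\|)^{1/2}.
\]
\end{lemma}

\begin{proof}
Iterating the inequalities $\|w^{(i)}\|^2\le\beta_i\le\|w^{(i+1)}\|^2+|\delta_i|$ gives
\begin{equation}\label{eq:monotone}
\|w^{(i)}\|^2\le\beta_i\le\|w^{(j)}\|^2+\Delta\qquad\text{for }i<j .
\end{equation}
Let $K=\sqrt{1+\Delta}$ and fix $i$. If the first $i$ filters all have norm at most $K$, then $\rho_i\le K^N$. Otherwise \eqref{eq:monotone} gives $\|w^{(j)}\|>1$ for all $j>i$, so that $\rho_i\le\rho_N$. Hence
\[
\rho_{\max}\le K^N+\rho_N .
\]
Put $R=(1+\|\theta\|)^{1/2}\geq1$ and take $\kappa$ from Lemma~\ref{lem:onto}.

\textbf{Case 1:} $\rho_N\le R+M/\kappa$. Lemma~\ref{lem:center}(iii) provides a solution with
\[
\|\xi\|\le2NB\Big(K^N+R+\frac M\kappa\Big)+\frac{M}{\min\{1,a_N\}} .
\]

\textbf{Case 2:} $\rho_N>R+M/\kappa$. Then $\|F(\theta)\|\le\kappa\rho_N$, and Lemma~\ref{lem:onto} with $V=F(\theta)$ provides a solution with
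\[
\|\xi\|\le\frac M\kappa\cdot\frac{R^2+K^N+\rho_N}{\rho_N}\le\frac M\kappa\,\big(R+K^N+1\big).
\]
In both cases $\|\xi\|\le CR$ with $C$ independent of $\theta$ and $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $P$ be the nearest-point projection of $\R^{d_N\times m}$ onto the closed ball of radius $M+1$ about $0$. The function
\begin{equation}\label{eq:truncated}
f=\cR\circ P\circ F
\end{equation}
is definable, locally Lipschitz and bounded. It agrees with $\cL$ on the open set $\{\|F\|<M+1\}$, which contains the closure of the trajectory. So $\theta$ is also a maximal solution for $f$. By Proposition~\ref{prop:length}, we have $T=\infty$ and \eqref{eq:length} holds for $\theta$. By the same proposition, it remains only to prove that $\theta$ is bounded.

By Lemma~\ref{lem:balanced}, $\Delta=\sum_i|\delta_i|$ is constant along the trajectory. From \eqref{eq:monotone} we get $\|\theta\|^2=\sum_i\beta_i\le N(\beta_N+\Delta)$, and thus
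\begin{equation}\label{eq:lastlayer}
(1+\|\theta\|)^2\le2N\,(1+\Delta+\beta_N).
\end{equation}
Lemmas~\ref{lem:balanced} and \ref{lem:short} give $|\dot\beta_N|\le2C(1+\|\theta\|)^{1/2}\|\dot\theta\|$ for almost every $t$. With \eqref{eq:lastlayer} this yields
\[
\Big|\frac{d}{dt}\log(1+\Delta+\beta_N)\Big|\le4NC\,\frac{\|\dot\theta\|}{(1+\|\theta\|)^{3/2}} .
\]
The right-hand side is integrable on $[0,\infty)$ by \eqref{eq:length}. Hence $\beta_N$ is bounded, and by \eqref{eq:lastlayer} so is $\theta$.
\end{proof}

Up to the values of constants, we have used only three properties of $W_i(w)$: linearity in $w$, the identity \eqref{eq:ones}, and Lemma~\ref{lem:echelon}(i). Dilated convolutions have these properties. So do convolutions preceded by average pooling, which is a convolution with a fixed positive filter of sum one. Proposition~\ref{prop:generic} and Theorem~\ref{th:main} therefore hold for such layers too.

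\subsection{Loss functions covered by the theorem}

Condition \eqref{eq:outputs} is automatic for losses that grow at infinity. Recall that the Huber loss with parameter $\gamma>0$ is $\sum_p\phi(z_p-y_p)$, where $\phi(t)=t^2/2$ for $|t|\le\gamma$ and $\phi(t)=\gamma|t|-\gamma^2/2$ otherwise.

\begin{theorem}\label{th:losses}
Let $X$ be regular, let $Y$ be arbitrary, and let $\ell$ be one of the following:
\begin{itemize}
\item a loss such that, for each $y$, the function $\ell(\cdot,y)$ is real analytic and $\ell(z,y)\to\infty$ as $\|z\|\to\infty$, for instance the pseudo-Huber, generalized Huber or $\log$-$\cosh$ loss;
\item the $\ell_p$-loss $\frac1p\|z-y\|_p^p$ for a real number $p>1$;
\item the Huber loss;
\item the $\ell_1$-loss, provided that $a_1=\dots=a_N=1$.
\end{itemize}
Then every maximal solution of \eqref{eq:flow} is defined on $[0,\infty)$, has finite length and converges to a critical point of $\cL$. Moreover, $\cL$ has a global minimizer.
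\end{theorem}

\begin{proof}
Restricted analytic functions, the functions $|t|^p$ and the semialgebraic function $\phi$ are definable. The first three kinds of loss are continuously differentiable in $z$, and the last is Lipschitz. So (A) holds. In every case $\cR$ has bounded sublevel sets.

Given $c\in\R$, choose $M$ such that $\cR(V)\le c$ implies $\|V\|\le M$, and define $f$ by \eqref{eq:truncated}. Consider a solution with $\cL(\theta_0)\le c$. As long as $\|F(\theta(t))\|<M+1$, it is a solution for $f$. Theorem~\ref{th:known}(iii) then shows that its risk does not increase, so that in fact $\|F(\theta(t))\|\le M$. By continuity this bound holds on the whole interval of existence, and Theorem~\ref{th:main} applies.

Now take $c=\cL(0)$. The risk agrees with $f$ on a neighbourhood of $\{\cL\le c\}$, so by Theorem~\ref{th:known}(i) it has only finitely many critical values that are at most $c$. From every point of $\{\cL\le c\}$ the flow leads to a critical point with no larger risk. The smallest of these critical values therefore exists and is the global minimum of $\cL$.
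\end{proof}

Theorem~\ref{th:intro} follows from Theorem~\ref{th:losses} and Proposition~\ref{prop:generic}. For linear networks, a general theorem of Josz transfers the result to gradient descent.

\begin{cor}
Let $a_1=\dots=a_N=1$, with or without biases. Let $X$ be regular and let $\ell$ be the square loss. For every bounded set of initializations there is $\bar\alpha>0$ such that the iterates $\theta_{n+1}=\theta_n-\alpha_n\nabla\cL(\theta_n)$, started in this set, converge to a critical point whenever $0<\alpha_n\le\bar\alpha$ and $\sum_n\alpha_n=\infty$.
\end{cor}

\begin{proof}
By \cite[Theorem 1]{Josz}, if a definable function has a locally Lipschitz gradient and all its gradient trajectories are bounded, then for every bounded set of initializations there is $\bar\alpha>0$ such that gradient descent with steps in $(0,\bar\alpha]$ has finite length. By Theorem~\ref{th:losses} this applies to the polynomial $\cL$. Thus $\theta_n$ converges and $\sum_n\alpha_n\|\nabla\cL(\theta_n)\|<\infty$. Since $\sum_n\alpha_n=\infty$, the gradient vanishes at the limit.
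\end{proof}

\subsection{Networks with divergent gradient flow}

In this subsection we use the square loss and two-layer networks without biases, with $\nu=1$ and $a_2=1$. We say that the flow \emph{diverges} if there is a nonempty open set of initializations from which every maximal solution satisfies $\|\theta(t)\|\to\infty$.

Part (i) below is the standard rank-one matrix completion problem without a minimizer, see \cite{GG,JL}, written as a convolutional network. It also shows that the rank hypothesis of \cite[Theorem 3.8]{DRT} must be understood in \cite[Theorem 1.2]{DRT}, where it is not repeated. Part (ii) is related to the examples of ReLU risks without minimizers in \cite{LRG,LMQ}.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[(i)]
\item For every slope $a_1>0$ there are an architecture and data $(X,Y)$ for which the flow diverges.
\item For $a_1=0$ there are an architecture and a nonempty open set of data $(X,Y)$, all with $XX^\top$ of full rank, for which the flow diverges.
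\item There is a linear convolutional architecture with two input, two hidden and three output channels such that, for every $X$ with $XX^\top$ of full rank, the flow diverges for suitable labels.
\end{enumerate}
\end{proposition}

\begin{proof}
In all three cases $\cL$ is nonnegative, semialgebraic and locally Lipschitz. By Proposition~\ref{prop:length}, a maximal solution that does not converge to a critical point tends to infinity. In particular, the flow diverges if the infimum of $\cL$ is zero and is not attained. For then, by Theorem~\ref{th:known}(i), some nonempty open set $\{\cL<\epsilon\}$ contains no critical point. This argument is familiar from \cite{JL,KGDJ}.

For (i) and (ii) take $d_0=4$, filter widths $(2,2)$ and strides $(2,1)$. Write $u=(u_1,u_2)$ and $v=(v_1,v_2)$ for the two filters, and $x=(x',x'')\in\R^2\times\R^2$ for an input. The network is
\[
x\mapsto v_1\,\sigma_1(\langle u,x'\rangle)+v_2\,\sigma_1(\langle u,x''\rangle).
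\]

(i) Let $X=(e_1,e_2,e_3)$ and $Y=(0,1,1)$. Then $F=(v_1\sigma_1(u_1),v_1\sigma_1(u_2),v_2\sigma_1(u_1))$. If the last two entries are nonzero, so is the first, and hence $\cL>0$ everywhere. But $u=v=(\tau,1/\tau)$ gives $\cL=\tau^4$ for every $\tau>0$.

(ii) Let $(X,Y)$ lie in a sufficiently small neighbourhood of the data
\begin{gather*}
x_1=(1,0,-1,0),\quad x_2=(1,1,-1,0),\quad x_3=(-1,0,0,1),\quad x_4=(-1,0,-1,0),\\
Y=(1,\tfrac9{10},1,0).
\end{gather*}
These four inputs are linearly independent. Consider the open cone
\[
\Gamma=\{u\in\R^2:\ \langle u,x_3''\rangle>0,\ 2u_2<u_1\}.
\]
Its closure is spanned by $(2,1)$ and a vector close to $(1,0)$. For $u\in\overline\Gamma$ we therefore have
\[
F=\big(v_1\langle u,x_1'\rangle,\ v_1\langle u,x_2'\rangle,\ v_2\langle u,x_3''\rangle,\ 0\big).
\]
If $u$ lies on the boundary of $\Gamma$, then either $F_3=0$, or $(F_1,F_2)$ lies on a line spanned by a vector close to $(2,3)$. The squared distance from $(1,\frac9{10})$ to $\R\cdot(2,3)$ is $\frac{36}{325}>\frac1{10}$. So $\cL>\frac1{10}$ in both cases. On the other hand, at $u=(1,\frac1{10})$, $v=(1,10)$ the risk is close to $\frac1{25}$. The open set $\Omega=\{(u,v):u\in\Gamma,\ \cL<\frac1{10}\}$ is thus nonempty. Since the risk does not increase, a solution starting in $\Omega$ stays there, and its limit, if it has one, lies in $\Omega$.

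Suppose that $(u,v)\in\Omega$ is critical. The risk is smooth on $\Omega$, and $\partial\cL/\partial v_2=0$ gives $F_3=y_3$. Then $\nabla_u\cL=0$ reads
\[
v_1\big((F_1-y_1)x_1'+(F_2-y_2)x_2'\big)=0 .
\]
We have $v_1\neq0$ because $\cL<\frac1{10}$, and $x_1',x_2'$ are linearly independent. So $F_1=y_1$ and $F_2=y_2$, which forces $v_1u$ to be close to $(1,-\frac1{10})$. But $\Gamma$ contains no real multiple of such a vector. Hence $\Omega$ contains no critical point, and the flow diverges.

(iii) Take filter widths $(2,2)$ and strides one. The filters are now matrix polynomials $U(z)=U_0+U_1z$ of size $2\times2$ and $V(z)=V_0+V_1z$ of size $3\times2$. The network maps $(x^0,x^1,x^2)\in(\R^2)^3$ to $\sum_{j,l}V_jU_l\,x^{j+l}$, so its filter is $V(z)U(z)$. For $\tau\neq0$,
\[
A_\tau(z):=\begin{pmatrix}1&0\\z^2&\tau z\\0&1\end{pmatrix}
=\begin{pmatrix}1&0\\0&\tau z\\-z/\tau&1\end{pmatrix}\begin{pmatrix}1&0\\z/\tau&1\end{pmatrix}.
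\]
Let the labels be produced by the filter $A_0=\lim_{\tau\to0}A_\tau$. Then $\inf\cL=0$. As $XX^\top$ has full rank, $\cL=0$ would imply $VU=A_0$. Since $A_0$ has rank two, $U$ would be invertible over $\R(z)$, and $(z^2,-1,0)A_0=0$ would give $(z^2,-1,0)V=0$. The entries of $V$ have degree at most one, so the first two rows of $V$ would vanish. This contradicts $VU=A_0$, and the infimum is not attained.
\end{proof}

As in \cite{DRT}, we do not claim that the limit of the flow minimizes the risk. Our estimates do give some information on it. Let $X$ be regular and let $\theta$ be critical for the square loss. Then $J^\top(F(\theta)-Y)=0$ for some $J\in\cJ(\theta)$. Since $F(\theta)$ lies in the range of $J$, it is orthogonal to $F(\theta)-Y$, and so $\|F(\theta)\|\le\|Y\|$. If $\rho_N>\|Y\|/\kappa$, then $J$ is surjective by Lemma~\ref{lem:onto}. Hence the limit either fits the data exactly or satisfies $\prod_i\|w^{(i)}\|\le\|Y\|/\kappa$, whatever the initialization. We leave open the extension to padded convolutions and max pooling, and to discrete-time methods for nonlinear networks.

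\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop:length}}

Let $x:[0,T)\to\R^n$ be a maximal solution. Since $f$ is bounded below, Theorem~\ref{th:known}(iii) gives $\int_0^T\|\dot x\|^2\,dt<\infty$. If $T$ were finite, $x$ would have finite length by the Cauchy--Schwarz inequality and could be continued from its endpoint. So $T=\infty$.

Let $c=\lim_{t\to\infty}f(x(t))$. If this value is reached in finite time, then $x$ is constant from that time on, and \eqref{eq:length} holds. Assume therefore that $f(x(t))>c$ for all $t$.

The map $\Phi(z)=z/(1-\|z\|^2)^2$ is a semialgebraic diffeomorphism from the open unit ball $U$ onto $\R^n$. Its derivative
\[
D\Phi(z)=(1-\|z\|^2)^{-2}I+4(1-\|z\|^2)^{-3}zz^\top
\]
has operator norm at most $4(1-\|z\|^2)^{-3}$. Considering $\|z\|\le\frac12$ and $\|z\|>\frac12$ separately, we find $(1-\|z\|^2)^{-2}\le2(1+\|\Phi(z)\|)$. The operator norm is thus at most $12(1+\|\Phi(z)\|)^{3/2}$.

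Let $\tilde f=\max\{f\circ\Phi-c,0\}$ on $U$ and $\tilde f=0$ outside $U$. This function is definable and lower semicontinuous. Where it is positive, $\partial\tilde f(z)=D\Phi(z)^\top\partial f(\Phi(z))$ by \cite[Theorem 2.3.10]{Clarke}. Take $\epsilon$ and $\psi$ from Theorem~\ref{th:known}(ii), applied to $\tilde f$ and $U$, and choose $t_0$ with $f(x(t_0))<c+\epsilon$. For almost every $t\ge t_0$ we obtain
\[
12\,(1+\|x(t)\|)^{3/2}\,\psi'\big(f(x(t))-c\big)\,\|\dot x(t)\|\ge1 ,
\]
and hence
\[
\frac{\|\dot x\|}{(1+\|x\|)^{3/2}}\le12\,\psi'\big(f(x)-c\big)\,\|\dot x\|^2=-12\,\frac{d}{dt}\,\psi\big(f(x)-c\big).
\]
Since $\psi\ge0$, integration proves \eqref{eq:length}.

By \eqref{eq:length}, the function $(1+\|x(t)\|)^{-1/2}$ has an integrable derivative, and so it has a limit. If the limit is zero, then $\|x(t)\|\to\infty$. Otherwise $x$ is bounded, and \eqref{eq:length} shows that it has finite length and converges to a point $x_\infty$. As $\dot x$ is then integrable, there are times $t_j\to\infty$ with $-\dot x(t_j)\in\partial f(x(t_j))$ and $\dot x(t_j)\to0$. The graph of $\partial f$ is closed, so $0\in\partial f(x_\infty)$. \qed

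\end{document}
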